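\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,bm,physics,color}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\head}[1]{\emph{\color{blue}#1.--}}

\begin{document}

\title{Constant-Copy Certification of Typical Thermal Pure States\\ in Zero-Free Phases with Local Random Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random single-qubit measurements certify Haar-typical pure states from a number of copies independent of the system size $N$, but need exponentially many copies for the GHZ state. We relate this contrast to phases of matter. Suppose that the Husimi function of a reference mixed state has no complex zeros within a fixed distance of the Bloch balls. We prove that every pure state whose Husimi function has bounded second moment relative to the reference can be certified, at fixed accuracy, from local Haar measurements on $O(1)$ independent copies. The lab state is arbitrary, and classical computation is not counted. The zero-free condition holds for Gibbs states of local Hamiltonians at high temperature, of open finite-range chains at every positive temperature, and of the Ising ferromagnet above its critical temperature $T_c$. In each case, typical thermal pure states have sample complexity $\widetilde\Theta(\epsilon^{-2})$ at fixed infidelity $\epsilon$ and large $N$. For the two-dimensional Ising model with free boundary, they need $e^{\Omega(\sqrt N)}$ copies at every $0<T<T_c$. The certification transition of this model therefore coincides with its thermal transition.
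\end{abstract}

\maketitle

\head{Introduction}
Quantum simulators now prepare highly entangled states of far more qubits than tomography can handle. A more modest task is certification, which asks whether the lab state is close to a known pure target. Randomized single-qubit measurements are attractive for this purpose, since they need no entangling gates or feedback, and the data can be taken before the target is chosen~\cite{Elben}. It is thus important to know which many-body states they certify at low cost.

The question is well understood for Haar-typical targets. The shadow overlap certifies them with polynomially many copies~\cite{HPS}. Later work reduced this number to a constant~\cite{CLSW,CLS,Du}, covered random graph states~\cite{Du}, and found the optimal dependence on the tolerance~\cite{CaoBai}. For arbitrary targets, $O(N)$ copies suffice if the measurements are adaptive, while nonadaptive ones can need exponentially many~\cite{GHO}. Chen and Zhang~\cite{ChenZhang} showed that the GHZ state is already exponentially hard for local Haar measurements, and asked how such obstructions relate to phases of matter. The Haar-typical results do not address this question, because those states are at infinite temperature. At finite temperature, fidelities are estimated with variants of cross-entropy benchmarking~\cite{Boixo,Mark}, which rely on assumptions about the errors.

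In this work, we prove constant-copy certification at finite temperature with no assumption on the lab state. The test counts how often the outcomes land near the zeros of the target's Husimi function. It succeeds with $O(1)$ copies whenever that function has bounded second moment relative to a reference state that is uniformly free of Lee--Yang zeros (Theorems 1 and 2). We verify these hypotheses for typical thermal pure states at high temperature, on open chains at all positive temperatures, and in the whole paramagnetic phase of the Ising ferromagnet (Theorem 3). In the ordered phase of the two-dimensional Ising model, the cost is instead at least exponential in the linear size (Theorem 4).

\head{Setup}
We receive independent copies of an unknown $N$-qubit state $\rho$, and measure each qubit along an independent, uniformly random axis. An outcome is a product of spin coherent states $\ket{\bm n}$, with $\bm n\in(S^2)^N$. Its density with respect to the uniform probability measure $\mu$ is the Husimi function $2^N\!\bra{\bm n}\rho\ket{\bm n}$. We write $\E_\rho$ for the average over outcomes.

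Let $\ket\psi$ be the target, $F=\bra\psi\rho\ket\psi$, $0<\epsilon\le1/2$ and $0<\delta\le1/3$. A test \emph{certifies} $\psi$ if it accepts $\psi$ and rejects every $\rho$ with $F\le1-\epsilon$, each with probability at least $1-\delta$. We count only the number $M$ of copies.

We compare the target with a reference density matrix $\rho_0$, for example a Gibbs state. The reference enters only the classical analysis. Define
\begin{equation}
r(\bm x)=\tr\Big[\rho_0\bigotimes_{i=1}^N(I+\bm x_i\cdot\bm\sigma)\Big],\qquad \bm x_i\in\mathbb C^3 .
\end{equation}
This polynomial is affine in each $\bm x_i$, and on $(S^2)^N$ it is the Husimi function of $\rho_0$. For $0<\eta\le1$, we call $\rho_0$ \emph{$\eta$-zero-free} if $r(\bm x)\ne0$ whenever every $\bm x_i$ lies within Euclidean distance $\eta$ of the real unit ball. This is a version of the classical criteria for the absence of a phase transition~\cite{YangLee,DS}. It implies $r>0$ on $(S^2)^N$.

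Following the rescaling used in Ref.~\cite{Mark}, we describe the target by
\begin{equation}
q(\bm n)=\frac{2^N|\!\braket{\bm n}{\psi}\!|^2}{r(\bm n)},\qquad Z=\int q^2\,r\,d\mu .
\end{equation}
For $\rho_0=I/2^N$ one has $r=1$ and $Z=\sum_P3^{-s(P)}\bra\psi P\ket\psi^2$, where $s(P)$ is the size of the Pauli string $P$. Thus $Z$ is a finite-temperature analogue of the operator size generating functions of Ref.~\cite{ChenZhang}. For thresholds $0<a\le1$ and $K\ge2$, we also define $L=\ln(1+K/a)>1$ and
\begin{equation}
D(a)=\int\frac{aq}{(q+a)^2}\,r\,d\mu,\qquad b(K)=\int_{q>K}q\,r\,d\mu .
\end{equation}
These measure the dark region $q\approx a$ and the bright region $q>K$.

\head{Fidelity and Husimi Zeros}
A pure state is determined by the zeros of its Husimi function~\cite{LV}. Indeed, the ratio of two coherent-state amplitudes is meromorphic, and it is constant if it has no poles. We need a quantitative version whose constants do not depend on $N$. The argument is modeled on $L^2$ extension from a hypersurface~\cite{OT}. Meromorphic ratios were also used to study the stability of phase retrieval in Ref.~\cite{GR}. Assume that $\rho_0$ is $\eta$-zero-free.

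\textbf{Step 1}. We write the reference distribution as a mixture of product measures. For $0<\lambda<1$, consider the probability kernel on $S^2$
\begin{equation}
k(\bm m,\bm n)=\frac{1-\lambda^2}{(1-\lambda\,\bm m\cdot\bm n)^2}\ \ge\ \kappa:=\frac{1-\lambda}{1+\lambda},
\end{equation}
and let $d\nu_{\bm m}=\prod_ik(\bm m_i,\bm n_i)\,d\mu(\bm n)$. In the supplementary material we construct $\lambda$ and $\gamma\in(0,1)$, depending only on $\eta$, and a random $\bm m\in(S^2)^N$ such that
\begin{equation}\label{eq:mix}
\E_{\bm m}\,\nu_{\bm m}=r\mu,\qquad
\gamma\Var_{r\mu}(u)\le\E_{\bm m}\Var_{\nu_{\bm m}}(u)
\end{equation}
for every bounded complex function $u$.

We use the coordinates $\bra{\bm n}=e^{-\Phi/2}\bigotimes_i(\bra0+z_i\bra1)$, where $\Phi=\sum_i\ln(1+|z_i|^2)$. Write $\Lv W(\xi)=\sum_{ij}\xi_i\bar\xi_j\,\partial_i\bar\partial_jW$ for the Levi form. The Lebesgue density of $\nu_{\bm m}$ is proportional to $e^{-2\Phi_{\bm m}}$, with $\Phi_{\bm m}=\Phi+\sum_i\ln(1-\lambda\bm m_i\cdot\bm n_i)$. The supplementary material also shows
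\begin{equation}\label{eq:levi}
\Lv\Phi_{\bm m}\ge\kappa\,\Lv\Phi,\qquad
\Lv(\Phi+\ln r)\le40\eta^{-2}\Lv\Phi .
\end{equation}

\textbf{Step 2}. Take a pure lab state $\rho=\ketbra{\varphi}$, and set
\begin{equation}
h=\frac{\braket{\bm n}{\varphi}}{\braket{\bm n}{\psi}},\qquad y=\frac q{q+a},\qquad u=yh .
\end{equation}
The lab outcomes have density $|h|^2qr$. The function $h$ is holomorphic in $z$ away from the null set $q=0$. Both $u$ and $y(1-y)|h|^2$ extend to smooth bounded functions.

We use H\"ormander's estimate in the following form~\cite{Hormander}. Let $W$ be smooth on $\mathbb C^N$ with $\Lv W$ positive definite. Let $u$ be smooth, with $|\sum_j\bar\xi_j\bar\partial_ju|^2\le\Theta\,\Lv W(\xi)$ almost everywhere for all $\xi$, and let $\int\Theta e^{-W}<\infty$. Then some entire function $U$ satisfies $\int|u-U|^2e^{-W}\le\int\Theta e^{-W}$, where the integrals use Lebesgue measure.

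Choose $\beta_0=\kappa\eta^2/40$, $\beta=\beta_0/L$ and
\begin{equation}
W=2\Phi_{\bm m}+\beta\ln(q+a).
\end{equation}
Where $q>0$ we have $\Lv\ln q=-\Lv(\Phi+\ln r)$, so Eq.~\eqref{eq:levi} gives
\begin{align}
\Lv W&=2\Lv\Phi_{\bm m}+\beta y\,\Lv\ln q+\beta y(1-y)|\xi\cdot\partial\ln q|^2\nonumber\\
&\ge\kappa\,\Lv\Phi+\beta y(1-y)|\xi\cdot\partial\ln q|^2 .
\end{align}
By continuity, $\Lv W$ is positive definite everywhere. Since $\bar\partial u=h\,y(1-y)\,\bar\partial\ln q$, we may take $\Theta=y(1-y)|h|^2/\beta$. The gradient of $\ln q$, which can grow with $N$, has cancelled.

The entire function $U$ is constant. To see this, note that $u$ and $W-2\Phi$ are bounded, so $\int|U|^2e^{-2\Phi}<\infty$. Monomials are orthogonal for this weight on every centered polydisc, and each nonconstant monomial has infinite norm on $\mathbb C^N$. Write $U=c_{\bm m}$. Because $(1+K/a)^\beta=e^{\beta_0}\le2$, we obtain
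\begin{equation}\label{eq:local}
\int_{q\le K}|u-c_{\bm m}|^2d\nu_{\bm m}\le\frac{2L}{\beta_0}\int y(1-y)|h|^2d\nu_{\bm m}.
\end{equation}
The average over $\bm m$ of the last integral is $\E_\rho[a/(q+a)^2]$.

\textbf{Step 3}. We now replace the constants $c_{\bm m}$ by a single one. Given $\bm m$, draw $\bm n$ and $\bm n'$ independently from $\nu_{\bm m}$, and define
\begin{equation}
B(\bm n)=\Pr[\,q(\bm n')>K\mid\bm n\,].
\end{equation}
This function does not depend on the lab state. Let $\tilde u=u\,\bm 1[q\le K]$. By Eq.~\eqref{eq:mix}, $\gamma\Var_{r\mu}(\tilde u)\le\frac12\E|\tilde u(\bm n)-\tilde u(\bm n')|^2$. When neither point is bright, we compare both values with $c_{\bm m}$ and apply Eq.~\eqref{eq:local}. The pairs with exactly one bright point contribute at most $\int|u|^2Br\,d\mu\le\E_\rho[B/(q+a)]$. Hence
\begin{equation}\label{eq:var}
\gamma\Var_{r\mu}(\tilde u)\le\E_\rho\Big[\frac{4L}{\beta_0}\frac a{(q+a)^2}+\frac B{q+a}\Big].
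\end{equation}

Put $c=\int\tilde u\,r\,d\mu$ and $\Delta=\|\varphi-c\psi\|$. Then $1-F\le\Delta^2=\int|h-c|^2qr\,d\mu$. On the set $q\le K$ we use $q\le2Ky$ and the identity
\begin{equation*}
y|h-c|^2+(1-y)|c|^2=|u-c|^2+y(1-y)|h|^2 .
\end{equation*}
This set therefore contributes at most
\begin{equation*}
2K\big(\Var_{r\mu}(\tilde u)+\E_\rho[a/(q+a)^2]\big)
\end{equation*}
to $\Delta^2$. The bright set contributes at most $2\Pr_\rho[q>K]+2|c|^2b$, where $b=b(K)$ and $|c|^2\le2+2\Delta^2$. With $C_\eta=10/(\beta_0\gamma)$, define the score
\begin{equation}\label{eq:w}
w=C_\eta K\Big[\frac{La}{(q+a)^2}+\frac B{q+a}\Big]+2\cdot\bm 1[q>K].
\end{equation}
Equation~\eqref{eq:var} now gives $(1-4b)\Delta^2\le\E_\rho w+4b$. For $b\le1/4$ this implies $1-F\le\E_\rho w+8b$, and for $b>1/4$ that bound is trivial. It is linear in $\rho$, so it extends to mixed states. We have proved our first main result.

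\textbf{Theorem 1.} \emph{Let $\rho_0$ be $\eta$-zero-free. For every pure target $\psi$, every lab state $\rho$, and all $0<a\le1$ and $K\ge2$,}
\begin{equation}\label{eq:main}
1-\bra\psi\rho\ket\psi\le\E_\rho[w]+8\,b(K).
\end{equation}
\emph{The constant $C_\eta$ in $w$ depends only on $\eta$.}

The score bounds the fidelity from one side and is not an unbiased estimator of it. The exponential bound of Ref.~\cite{ChenZhang} on direct fidelity estimation therefore does not apply.

\head{Sample Complexity}
The score lies in $[0,w_*]$, with $w_*=3C_\eta KL/a$. Our test accepts when its sample mean is at most $\epsilon/2$. Suppose that
\begin{equation}\label{eq:cond}
b(K)+KL\,D(a)\le\epsilon':=\frac{\epsilon}{32C_\eta}.
\end{equation}
If $F\le1-\epsilon$, Theorem 1 gives $\E_\rho w\ge3\epsilon/4$. For the target itself,
\begin{equation*}
\E_\psi\frac B{q+a}\le\int Br\,d\mu=\int_{q>K}r\,d\mu\le\frac bK,
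\end{equation*}
so $\E_\psi w\le C_\eta KLD+(C_\eta+2)b\le\epsilon/8$.

Next write $\E_\rho w=\tr(\rho\hat w)$, where $0\le\hat w\le w_*$. With $\Pi=\ketbra\psi$, positivity gives $\hat w\le2\Pi\hat w\Pi+2w_*(I-\Pi)$. Hence $\E_\rho w\le3\epsilon/8$ whenever $1-F\le\epsilon/(16w_*)$. By the multiplicative Chernoff bound, both error probabilities are at most $e^{-M\epsilon/(72w_*)}$.

A bound on $Z$ is enough to meet condition~\eqref{eq:cond}. The choice $K=2Z/\epsilon'$ gives $b\le Z/K=\epsilon'/2$. For $a=e^{-s}$ we have $L\le s+\ln2K$, while Fubini's theorem gives $\int_0^\infty D(e^{-s})\,ds\le1$. If $KLD>\epsilon'/2$ held on all of $[0,s_1]$, integration would give $\ln(1+s_1/\ln2K)\le2K/\epsilon'$. So some $s\le e^{2K/\epsilon'}\ln2K$ satisfies Eq.~\eqref{eq:cond}.

\textbf{Theorem 2.} \emph{Let $\rho_0$ be $\eta$-zero-free. Under condition~\eqref{eq:cond}, the test certifies $\psi$ with}
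\begin{equation}\label{eq:M}
M=\Big\lceil\frac{216\,C_\eta KL}{a\,\epsilon}\ln\frac1\delta\Big\rceil
\end{equation}
\emph{copies. It also accepts every $\rho$ with $F\ge1-\epsilon/(16w_*)$ with probability at least $1-\delta$. In particular, every pure state with $Z\le Z_*$ is certified with at most $C(\eta,Z_*,\epsilon)\ln(1/\delta)$ copies, for all $N$.}

The general bound on $C(\eta,Z_*,\epsilon)$ is doubly exponential in $Z_*/\epsilon^2$. It becomes polynomial in $1/\epsilon$ if $\int q^{-\alpha}r\,d\mu$ is also bounded for a fixed $\alpha\in(0,1]$, since $D(a)\le a^\alpha\int q^{-\alpha}r\,d\mu$. In the next example the dependence on $\epsilon$ is nearly optimal.

\head{Example 1: Thermal Pure States}
We call $H$ local if it is a sum of terms of norm at most one, each acting on at most $k_0$ qubits, with each qubit in at most $k_0$ terms. Let $\rho_0\propto e^{-H/T}$. A thermal pure state is~\cite{TPQ}
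\begin{equation}
\ket\psi=\mathcal N^{-1/2}\rho_0^{1/2}\ket g,\qquad\mathcal N=\bra g\rho_0\ket g,
\end{equation}
where $\ket g$ has independent standard complex Gaussian entries. We consider three settings, with all parameters other than $N$ fixed:
\begin{enumerate}
\item[(i)] any local $H$, at $T\ge T_0(k_0)$;
\item[(ii)] any local $H$ of finite range on an open chain, at any $T>0$;
\item[(iii)] the Ising ferromagnet $H=-\sum_{\langle ij\rangle}\sigma^z_i\sigma^z_j$ on a box in $\mathbb Z^d$ with free boundary, at any $T>T_c(d)$.
\end{enumerate}
The supplementary material proves that in each setting $\rho_0$ is $\eta$-zero-free, with $\eta$ independent of $N$.

For every $\bm n$, the variable $X(\bm n)=\mathcal Nq(\bm n)$ is exponentially distributed with mean one. We also show there that, with probability $1-e^{-\Omega(N)}$,
\begin{equation}\label{eq:conc}
\tfrac12\le\mathcal N\le2,\qquad\int\phi(X)\,r\,d\mu\le2\,\E\,\phi(X)
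\end{equation}
for any fixed $\phi\ge0$ with $0<\E\phi(X)^2<\infty$. The choices $\phi=4X^2$, $\phi=2X\bm 1[X>K/2]$ and $\phi=2a/(X+2a)$ give $Z\le16$ and
\begin{gather}
b(K)\le2(K+2)e^{-K/2},\nonumber\\
D(a)\le\int\frac a{q+a}\,r\,d\mu=O\Big(a\ln\frac2a\Big).\label{eq:dark}
\end{gather}
Condition~\eqref{eq:cond} thus holds with $K$ a large multiple of $\ln(1/\epsilon)$ and $a$ a small multiple of $\epsilon/\ln^3(1/\epsilon)$.

For a lower bound, take $\rho=(1-2\epsilon)\ketbra\psi+2\epsilon\rho_0$. Since $\|\rho_0\|\le e^{-\Omega(N)}$ (see the supplementary material), this state has $F\le1-\epsilon$ for large $N$. The squared Hellinger distance between its outcome distribution and that of $\psi$ is at most
\begin{equation*}
4\epsilon^2\!\int\frac{(q-1)^2}{q+2\epsilon}\,r\,d\mu\le4\epsilon^2\Big(1+\int\frac{r\,d\mu}{q+2\epsilon}\Big).
\end{equation*}
By Eq.~\eqref{eq:dark} with $a=2\epsilon$, this is $O(\epsilon^2\ln(1/\epsilon))$. The squared Hellinger distance is subadditive over copies, so we reach the following conclusion.

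\textbf{Theorem 3.} \emph{Fix $\epsilon$ and one of the settings (i)--(iii). With probability $1-e^{-\Omega(N)}$, a thermal pure state is certified by local Haar measurements on}
\begin{equation}
M=O\big(\epsilon^{-2}\ln^5(1/\epsilon)\ln(1/\delta)\big)
\end{equation}
\emph{copies, and every test based on these measurements needs $\Omega(\epsilon^{-2}/\ln(1/\epsilon))$ copies. The constants in these two bounds do not depend on $N$, $\epsilon$ or $\delta$.}

\head{Example 2: Late-Time Dynamics}
Theorem 2 does not need a random target. Let $\ket{\psi(t)}=e^{-iHt}\ket{\psi(0)}$, with $H$ and $T$ as in (i) or (ii). Assume that the spectrum is nondegenerate and that $E_1+E_2=E_3+E_4$ has only trivial solutions. Let $v_E=|\!\braket{E}{\psi(0)}\!|^2$, let $\pi_E$ be the Boltzmann weights, and let $p_E$ be the Husimi function of $\ket E$.

The long-time average of the squared Husimi function of $\psi(t)$ is at most $2(\sum_Ev_Ep_E)^2$. Since $r=\sum_E\pi_Ep_E$, the Cauchy--Schwarz inequality gives
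\begin{equation}
\overline{Z(t)}\le2Z_0,\qquad Z_0=\sum_Ev_E^2/\pi_E .
\end{equation}
For a fraction at least $1-\theta$ of all times, $\psi(t)$ is therefore certified with $C(\eta,2Z_0/\theta,\epsilon)\ln(1/\delta)$ copies. This is independent of $N$ if $Z_0$ is bounded. Boundedness of $Z_0$ is a thermalization assumption, which we do not prove for a specific quench.

\head{Obstruction in the Ordered Phase}
The temperature range in (iii) is sharp for $d=2$. Fix $0<T<T_c$ and a $\sqrt N\times\sqrt N$ square with free boundary. There are constants $m_0,c_0>0$ such that, for large $N$, the Gibbs probability of $|\sum_is_i|\le m_0N$ is at most $e^{-c_0\sqrt N}$~\cite{CGMS}. Here $s_i=\pm1$ are the spins.

Split $\rho_0^{1/2}\ket g=\ket{\psi_+}+\ket{\psi_-}$ into the parts with $\sum_is_i\ge0$ and $\sum_is_i<0$. Each squared norm has mean $1/2+o(1)$ and variance at most $\tr\rho_0^2=e^{-\Omega(N)}$. With probability $1-e^{-\Omega(N)}$, we thus have $\mathcal N\ge1/2$, and the state $\ket{\psi'}\propto\ket{\psi_+}-\ket{\psi_-}$ has fidelity below $1/2$ with $\psi$.

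Let $f_\pm=2^{N/2}\braket{\bm n}{\psi_\pm}$ and $A=\{\sum_in_i^z\ge0\}$. Put $e_+=\int_{A^c}|f_+|^2d\mu$ and $e_-=\int_A|f_-|^2d\mu$. The total variation distance between the outcome distributions of $\psi$ and $\psi'$ is at most
\begin{equation}
\frac2{\mathcal N}\int|f_+f_-|\,d\mu\le\frac{2(\sqrt{e_+}+\sqrt{e_-})}{\sqrt{\mathcal N}} .
\end{equation}
The mean of $e_++e_-$ over $g$ is the probability that $\sum_in^z_i$ and $\sum_is_i$ disagree in sign, when a Gibbs configuration $\ket s$ is measured. Given $s$, the $n_i^z$ are independent with means $s_i/3$. By Hoeffding's inequality, this probability is at most $e^{-c_0\sqrt N}+e^{-\Omega(N)}$. Markov's inequality and subadditivity of total variation over copies give the following result.

\textbf{Theorem 4.} \emph{For the Ising ferromagnet on a square with free boundary, at fixed $0<T<T_c$, a thermal pure state has the following property with probability $1-e^{-\Omega(\sqrt N)}$. Every test that certifies it from local Haar measurements needs $e^{\Omega(\sqrt N)}$ copies, even for $\epsilon=1/2$.}

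\head{Discussions}
We have shown that a zero-free reference state turns a single second-moment bound on the target into certification with $O(1)$ copies. For typical thermal pure states of the two-dimensional Ising model, the cost of local Haar certification is constant above $T_c$ and at least exponential in the side length below it. In this model the obstruction of Ref.~\cite{ChenZhang} thus sets in at the onset of symmetry breaking.

Several questions remain. We make no claim at $T_c$, and we do not claim that zero-freeness is necessary in general. The constant $C_\eta$ grows rapidly as $\eta\to0$ and has not been optimized. Evaluating the score requires amplitudes of the target and averages over the reference, which may be classically hard. Finally, Step 2 uses the complex structure of the Bloch sphere, so a finite set of bases would require a different argument.

\begin{thebibliography}{99}
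\bibitem{Elben} A. Elben \emph{et al.}, Nat. Rev. Phys. \textbf{5}, 9 (2023).
\bibitem{HPS} H.-Y. Huang, J. Preskill, and M. Soleimanifar, Nat. Phys. \textbf{21}, 1834 (2025).
\bibitem{CLSW} A. Coladangelo, J. Li, J. Slote, and E. Wu, arXiv:2602.11616.
\bibitem{CLS} A. Coladangelo, J. Li, and J. Slote, arXiv:2607.27184.
\bibitem{Du} Z. Du, J. Liu, E. X. Huber, Z.-W. Liu, and X. Ma, Phys. Rev. X \textbf{16}, 041027 (2026).
\bibitem{CaoBai} Y. Cao and G. Bai, arXiv:2611.34742.
\bibitem{GHO} M. Gupta, W. He, and R. O'Donnell, arXiv:2506.11355.
\bibitem{ChenZhang} L. Chen and P. Zhang, Phys. Rev. A \textbf{112}, 032217 (2025), arXiv:2410.16635.
\bibitem{Boixo} S. Boixo \emph{et al.}, Nat. Phys. \textbf{14}, 595 (2018).
\bibitem{Mark} D. K. Mark, J. Choi, A. L. Shaw, M. Endres, and S. Choi, Phys. Rev. Lett. \textbf{131}, 110601 (2023).
\bibitem{YangLee} C. N. Yang and T. D. Lee, Phys. Rev. \textbf{87}, 404 (1952).
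\bibitem{DS} R. L. Dobrushin and S. B. Shlosman, J. Stat. Phys. \textbf{46}, 983 (1987).
\bibitem{LV} P. Leboeuf and A. Voros, J. Phys. A \textbf{23}, 1765 (1990).
\bibitem{OT} T. Ohsawa and K. Takegoshi, Math. Z. \textbf{195}, 197 (1987).
\bibitem{GR} P. Grohs and M. Rathmair, Commun. Pure Appl. Math. \textbf{72}, 981 (2019).
\bibitem{Hormander} L. H\"ormander, Acta Math. \textbf{113}, 89 (1965); J.-P. Demailly, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{15}, 457 (1982).
\bibitem{TPQ} S. Sugiura and A. Shimizu, Phys. Rev. Lett. \textbf{111}, 010401 (2013).
\bibitem{CGMS} F. Cesi, G. Guadagni, F. Martinelli, and R. H. Schonmann, J. Stat. Phys. \textbf{85}, 55 (1996).
\bibitem{stab} Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong, in \emph{Proc. STOC} (2021); Z. Chen, K. Liu, and E. Vigoda, in \emph{Proc. FOCS} (2021).
\bibitem{loc} N. Anari, K. Liu, and S. Oveis Gharan, in \emph{Proc. FOCS} (2020); Y. Chen and R. Eldan, in \emph{Proc. FOCS} (2022).
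\bibitem{Kliesch} M. Kliesch, C. Gogolin, M. J. Kastoryano, A. Riera, and J. Eisert, Phys. Rev. X \textbf{4}, 031019 (2014).
\bibitem{KP} R. Koteck\'y and D. Preiss, Commun. Math. Phys. \textbf{103}, 491 (1986).
\bibitem{Araki} H. Araki, Commun. Math. Phys. \textbf{14}, 120 (1969); A. Bluhm, \'A. Capel, and A. P\'erez-Hern\'andez, Quantum \textbf{6}, 650 (2022).
\bibitem{DSS} J. Ding, J. Song, and R. Sun, Probab. Theory Relat. Fields \textbf{186}, 477 (2023).
\bibitem{ABF} M. Aizenman, D. J. Barsky, and R. Fern\'andez, J. Stat. Phys. \textbf{47}, 343 (1987); H. Duminil-Copin and V. Tassion, Commun. Math. Phys. \textbf{343}, 725 (2016).
\bibitem{King} C. King, IEEE Trans. Inf. Theory \textbf{49}, 221 (2003).
\bibitem{Gebelein} H. Gebelein, Z. Angew. Math. Mech. \textbf{21}, 364 (1941).
\end{thebibliography}

\clearpage
\onecolumngrid
\section*{Supplementary material}
\setcounter{equation}{0}
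\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{Properties of zero-free reference states}

Here we prove Eqs.~\eqref{eq:mix} and~\eqref{eq:levi}. The passage from zero-freeness to bounded correlations follows Ref.~\cite{stab}. The variance argument is the localization method of Ref.~\cite{loc}.

\emph{Derivatives of $\ln r$.} Since $r(0)=1$ and $r$ is real at real points, zero-freeness gives $r>0$ at all real $\bm x$ with $|\bm x_i|\le1+\eta$ for every $i$. Now let every $\bm x_i\in\mathbb C^3$ lie within $2\eta/3$ of the unit ball. Shifting $\bm x_i$ by $\bm v$ multiplies $r$ by $1+\bm v\cdot\nabla_i\ln r$. This factor cannot vanish for any complex $|\bm v|\le\eta/3$, so $|\nabla_i\ln r|\le3/\eta$.

Let $\bm x$ be real with all $|\bm x_i|\le1+\eta/3$, and let all $|\bm v_j|\le1$. Apply Cauchy's estimate to one component of $\zeta\mapsto\nabla_i\ln r(\bm x+\zeta\bm v)$ on the disc $|\zeta|\le\eta/3$. Its derivative at zero has modulus at most $9/\eta^2$. Taking each component of each $\bm v_j$ to be $\pm1/\sqrt3$ with suitable signs, we find that
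\begin{equation}\label{eq:hess}
\text{every row of the Hessian }\nabla^2\ln r(\bm x)\text{ has absolute sum at most }16/\eta^2 .
\end{equation}
The Hessian is symmetric, so its operator norm obeys the same bound. This remains true after its diagonal blocks are removed.

\emph{Levi forms.} On one sphere, $|\partial_z\bm n|^2=2(1+|z|^2)^{-2}$ and $\partial_z\bar\partial_z\bm n=-2(1+|z|^2)^{-2}\bm n$. Also $\Lv\Phi(\xi)=\sum_i|\xi_i|^2(1+|z_i|^2)^{-2}$. The chain rule gives $\Lv\ln r\le(32/\eta^2+6/\eta)\Lv\Phi$, which implies the second bound in Eq.~\eqref{eq:levi}.

The function $(1+|z|^2)(1-\lambda\bm m\cdot\bm n)$ is a Hermitian form in $(1,z)$ with determinant $1-\lambda^2$. Applying $\partial_z\bar\partial_z$ to its logarithm gives this determinant divided by the square of the form, namely $k(\bm m,\bm n)(1+|z|^2)^{-2}$. Since $k\ge\kappa$, the first bound follows.

\emph{The mixture.} By rotation invariance, $\int k(\bm m,\bm n)\,\bm m\,d\mu(\bm m)=\ell\,\bm n$ on one sphere, for a number $\ell=\ell(\lambda)$. The kernel concentrates at $\bm m=\bm n$ as $\lambda\to1$, so $\ell\to1$. Fix $\lambda$ with $1\le1/\ell\le1+\eta/3$. Let $\bm m\in(S^2)^N$ have density $r(\bm m/\ell)$, which is positive and integrates to $r(0)=1$. Because $r$ is affine in each argument,
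\begin{equation}
\int r(\bm m/\ell)\prod_ik(\bm m_i,\bm n_i)\,d\mu(\bm m)=r(\bm n).
\end{equation}
This is the first statement of Eq.~\eqref{eq:mix}.

\emph{Conditional correlations.} Condition on $\bm m_A$ for a set $A$ of sites, and evaluate all derivatives of $\ln r$ at $\bm x=(\bm m_A/\ell,0)$. For $i\notin A$, the conditional density of $\bm m_i$ is $1+\bm m_i\cdot\nabla_i\ln r/\ell$. Positivity up to radius $1+\eta$ gives $|\nabla_i\ln r|\le1/(1+\eta)$, so this density is at least $\eta/3$. For distinct $i,j\notin A$, the joint density minus the product of the marginals equals $\ell^{-2}\,\bm m_i^{\mathsf T}(\nabla_i\nabla_j\ln r)\,\bm m_j$.

Let $\xi_i(\bm m_i)$ be real functions with conditional mean zero, and put $\bm a_i=\int\xi_i\,\bm m_i\,d\mu$. Bessel's inequality gives $|\bm a_i|^2\le\frac13\int\xi_i^2d\mu\le\Var(\xi_i)/\eta$. Using Eq.~\eqref{eq:hess} and $\ell^{-2}\le2$, we get
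\begin{equation}
\Var\Big(\sum_{i\notin A}\xi_i\Big)\le\chi\sum_{i\notin A}\Var(\xi_i),\qquad\chi=1+32/\eta^3,
\end{equation}
with all variances conditional on $\bm m_A$. For a bounded real function $v(\bm m)$, take $\xi_i=\E[v|\bm m_A,\bm m_i]-\E[v|\bm m_A]$. Then $\sum_i\Var(\xi_i)$ is the covariance of $v$ with $\sum_i\xi_i$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:si}
\sum_{i\notin A}\Var(\xi_i)\le\chi\Var(v\,|\,\bm m_A).
\end{equation}

\emph{The variance inequality.} Reveal the sites at independent exponential times of rate one. Let $A_t$ be the revealed set and $V(t)=\E\Var(v\,|\,A_t,\bm m_{A_t})$. Revealing site $i$ lowers the expected conditional variance by $\Var(\xi_i)$. Equation~\eqref{eq:si} therefore gives $V'\ge-\chi V$. At the time with $e^{-t}=\kappa$, we have $V(t)\ge\gamma\Var(v)$, where $\gamma=\kappa^\chi$.

A sample $\bm n\sim\nu_{\bm m}$ can be generated from $(A_t,\bm m_{A_t})$ alone. Draw $\bm n_i$ uniformly for $i\notin A_t$, and from the density $(k(\bm m_i,\cdot)-\kappa)/(1-\kappa)$ for $i\in A_t$. Hence $\E\Var(v|\bm n)\ge V(t)$, which means $\Var(\E[v|\bm n])\le(1-\gamma)\Var(v)$.

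On mean-zero functions, the map $u\mapsto\E[u|\bm m]$ is the adjoint of $v\mapsto\E[v|\bm n]$ and has the same norm. So $\Var(\E[u|\bm m])\le(1-\gamma)\Var(u)$. By the law of total variance, this is the second statement of Eq.~\eqref{eq:mix}. For complex $u$, add the inequalities for its real and imaginary parts.

\subsection*{Zero-freeness at high temperature}

We take $\eta=1$. Up to a positive factor, $r(\bm x)=\omega(e^{-H/T})$. Here $\omega$ is the product of the functionals $\omega_i(O)=\frac12\tr[(I+\bm x_i\cdot\bm\sigma)O]$, which satisfy $\omega_i(I)=1$ and $\|\omega_i\|\le2$.

For a set $\Gamma$ of terms of $H$, let $f_\Gamma$ collect the words in the Taylor series of $e^{-H/T}$ that use exactly the terms in $\Gamma$, as in Ref.~\cite{Kliesch}. Then $\|f_\Gamma\|\le(e^{1/T}-1)^{|\Gamma|}$, and $f_\Gamma$ factorizes over the connected components of $\Gamma$. Hence $\omega(e^{-H/T})$ is the partition function of a gas of connected sets $\Gamma$ with disjoint supports. Their weights obey $|\omega(f_\Gamma)|\le[2^{k_0}(e^{1/T}-1)]^{|\Gamma|}$.

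By the Koteck\'y--Preiss criterion~\cite{KP}, this partition function is nonzero if
\begin{equation}
\sum_{\Gamma:\,i\in\operatorname{supp}\Gamma}|\omega(f_\Gamma)|\,e^{|\operatorname{supp}\Gamma|}\le1\qquad\text{for every site }i .
\end{equation}
At most $k_0(ek_0^2)^n$ connected sets of $n$ terms touch a given site. The criterion therefore holds for $T\ge T_0(k_0)$.

\subsection*{Zero-freeness on a chain at any positive temperature}

For an interval $J$, let $H_J$ be the sum of the terms supported in $J$. For adjacent intervals $J,J'$, define
\begin{equation}
E=e^{(H_J+H_{J'})/2T}\,e^{-H_{J\cup J'}/2T}.
\end{equation}
Let $E_n$ be the same operator with both intervals truncated to the $n$ sites nearest the cut, padding with noninteracting sites if needed. Araki's estimates~\cite{Araki} give a constant $G>1$, depending only on $T$, $k_0$ and the range, such that
\begin{equation}
\|E^{\pm1}\|\le G,\qquad\|E_n^{\pm1}\|\le G,\qquad\|E-E_n\|\le Ge^{-n}.
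\end{equation}
In this section, implied constants depend only on $G$.

Choose real $\bm y_i$ in the unit ball with $|\bm x_i-\bm y_i|\le\eta$. Pad the chain on the right with noninteracting sites, on which $\bm x_i=\bm y_i=0$. We evaluate the trace defining $r(\bm x)$ from left to right, in blocks of $2m$ sites.

Suppose that the remaining operator is $e^{-H_{J\cup J'}/2T}A\,e^{-H_{J\cup J'}/2T}$, where $J$ is the next block and $J'$ is the rest of the chain. Initially $A=I$. Tracing out $J$ replaces $A$ by a positive multiple of $\tilde\omega(EAE^\dagger)$. The functional $\tilde\omega$ acts on $J$ only, and is given by
\begin{equation}
\tilde\omega(O)=\frac{\tr[e^{-H_J/2T}\bigotimes_{i\in J}(I+\bm x_i\cdot\bm\sigma)\,e^{-H_J/2T}\,O]}{\tr[e^{-H_J/T}\bigotimes_{i\in J}(I+\bm y_i\cdot\bm\sigma)]}.
\end{equation}
Replacing $\bm x$ by $\bm y$ gives a state $\omega$. For fixed $m$, we can take $\eta$ so small that $\|\tilde\omega-\omega\|\le e^{-m}$, uniformly in $\bm y$ and in the block.

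Let $d_n(A)$ be the norm distance from $A$ to the operators supported on the first $n$ remaining sites. For large $m$, we show that each step preserves the following form, up to a nonzero scalar:
\begin{equation}\label{eq:inv}
A=P^{1/2}(I+Y)P^{1/2},\qquad G^{-2}\le P\le G^2,\qquad\|Y\|\le\tfrac12,\qquad d_n(A)\le e^{m/2-n}\quad(n\ge m),
\end{equation}
where $P$ is supported on the first $m$ sites.

Let $A'=P^{1/2}(I+Y')P^{1/2}$ be the normalized partial trace of $A$ onto the first $m$ sites. Then $\|Y'\|\le1/2$ and $\|A-A'\|\le2e^{-m/2}$. The operator $E_m$ is supported on sites $m+1,\dots,3m$, and $Q=E_mE_m^\dagger$ satisfies $G^{-2}\le Q\le G^2$. Therefore
\begin{equation}\label{eq:ideal}
\tilde\omega(EAE^\dagger)=\omega(A'\otimes Q)+O(e^{-m/2}).
\end{equation}

Set $P_+=\omega(P\otimes Q)/\omega(P)$. It is supported on the first $m$ sites of $J'$, and $G^{-2}\le P_+\le G^2$. With $\vartheta=G^{-4}$ we have $Q\ge\vartheta P_+$. The map
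\begin{equation}
O\mapsto P_+^{-1/2}\,\omega\big(P^{1/2}OP^{1/2}\otimes(Q-\vartheta P_+)\big)\,P_+^{-1/2}\big/\omega(P)
\end{equation}
is thus completely positive. It sends $I$ to $(1-\vartheta)I$, so its norm is $1-\vartheta$. Let $Y''$ be the image of $Y'$, and let $\tau=\omega(P^{1/2}Y'P^{1/2})/\omega(P)$. Then
\begin{equation}
\omega(A'\otimes Q)=\omega(P)\,P_+^{1/2}\big[(1+\vartheta\tau)I+Y''\big]P_+^{1/2},\qquad|\tau|\le\tfrac12,\quad\|Y''\|\le\tfrac{1-\vartheta}2 .
\end{equation}

Divide Eq.~\eqref{eq:ideal} by $\omega(P)(1+\vartheta\tau)$, whose modulus is at least $G^{-2}/2$. The result is $A_+=P_+^{1/2}(I+Y_+)P_+^{1/2}$, with
\begin{equation}
\|Y_+\|\le\frac{1-\vartheta}{2-\vartheta}+O(e^{-m/2})\le\frac12
\end{equation}
for large $m$. To bound $d_n(A_+)$, replace $E$ by $E_n$, and replace $A$ by its best approximation on $n+2m$ sites. This gives $d_n(A_+)=O(d_{n+2m}(A)+e^{-n})=O(e^{-n})$, which is at most $e^{m/2-n}$ for large $m$. So Eq.~\eqref{eq:inv} is preserved.

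Once all original sites are traced out, $A$ equals a nonzero multiple of $r(\bm x)$ times the identity. By Eq.~\eqref{eq:inv} it is invertible, and hence $r(\bm x)\ne0$. Both $m$ and $\eta$ were chosen independently of $N$.

\subsection*{Zero-freeness of the Ising model above the critical temperature}

We derive zero-freeness from spatial mixing, in the spirit of Ref.~\cite{DS}. Here $r(x)=\sum_s\pi(s)\prod_i(1+x_is_i)$, where $\pi$ is the Gibbs distribution and $x_i$ is the $z$ component of $\bm x_i$. Choose $y_i\in[-1,1]$ with $|x_i-y_i|\le\eta$. The real parameters $y$ describe the Ising model in fields $\operatorname{artanh}y_i\in[-\infty,\infty]$. Call site $i$ \emph{pinned} if $x_i=y_i=\pm1$. In this section $C$ and $c$ denote positive constants depending only on $d$ and $T$.

We need two known facts. First, in arbitrary fields, flipping a pinned spin $j$ changes the mean of $s_i$ by at most $2\langle s_is_j\rangle_\pi$, where the correlation is taken at zero field~\cite{DSS}. Second, for $T>T_c$ we have $\langle s_is_j\rangle_\pi\le Ce^{-c|i-j|}$, uniformly in the box~\cite{ABF}.

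Let $R_i(x)=r(x|_{x_i=1})/r(x|_{x_i=-1})$. For real parameters, $e^{-4d/T}\le R_i(y)\le e^{4d/T}$. For suitable small $\eta\le\varepsilon$, we prove by induction on the number of unpinned sites that
\begin{equation}\label{eq:ising}
r(x)\ne0,\qquad|R_i(x)-R_i(y)|\le\varepsilon\quad\text{for every unpinned }i .
\end{equation}
If all sites are pinned, then $r(x)>0$. Otherwise, for any unpinned $i$,
\begin{equation}
r(x)=\tfrac12\,r(x|_{x_i=-1})\,\big[(1+x_i)R_i(x)+1-x_i\big].
\end{equation}
The first factor is nonzero by induction, and the bracket is at least $2e^{-4d/T}$ at $x=y$. For small $\varepsilon$, the bound on $R_i$ therefore implies $r(x)\ne0$. It also implies that the normalized complex weights of $s_i=\pm1$ are within $C\varepsilon$ of the real probabilities in $\ell_1$ norm. It remains to prove the bound on $R_i$.

Let $S$ be the set of sites at graph distance exactly $n$ from $i$, so that $|S|\le(2n+1)^d$. For a configuration $\tau$ on $S$ consistent with the pinned sites, let $x^\tau$ be $x$ with $S$ pinned to $\tau$. Let $\pi_x(\tau)$ be the normalized complex weight of $\tau$ when $i$ is pinned to $-1$. Expanding over $\tau$ gives
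\begin{equation}
R_i(x)=\sum_\tau\pi_x(\tau)\,R_i(x^\tau),\qquad\sum_\tau\pi_x(\tau)=1,
\end{equation}
and likewise for $y$. We use three estimates.
\begin{enumerate}
\item Pin the sites of $S$ one at a time. This writes $\pi_x(\tau)$ as a product of one-site weights in systems with fewer unpinned sites. By induction, $\|\pi_x-\pi_y\|_1\le(1+C\varepsilon)^{|S|}-1\le2C\varepsilon|S|$, provided $C\varepsilon|S|\le1$.
\item In $R_i(x^\tau)$, the factor from the sites beyond $S$ cancels. What remains is a ratio of polynomials in at most $(2n+1)^d$ variables, whose denominator is bounded below at real parameters. For small $\eta$, we get $|R_i(x^\tau)-R_i(y^\tau)|\le C_n\eta$, with $C_n$ independent of $N$.
\item At zero field on site $i$, the mean of $s_i$ is $(R_i-1)/(R_i+1)$. The two facts above give $|R_i(y^\tau)-R_i(y^{\tau'})|\le C|S|e^{-cn}$ for all $\tau,\tau'$.
\end{enumerate}
Since $\pi_x-\pi_y$ sums to zero, these estimates combine to
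\begin{equation}
|R_i(x)-R_i(y)|\le3C_n\eta+2C^2|S|^2e^{-cn}\,\varepsilon .
\end{equation}
Choose $n$ so that the second term is at most $\varepsilon/2$. Then choose $\varepsilon$ small, and finally choose $\eta$ with $3C_n\eta\le\varepsilon/2$. This proves Eq.~\eqref{eq:ising} with $\eta$ independent of $N$.

\subsection*{Concentration for thermal pure states}

We first show that $\tr\rho_0^2\le\|\rho_0\|\le e^{-\Omega(N)}$ for every local $H$ and fixed $T>0$. Depolarize each qubit of a ground state with probability $p$. The energy rises by $O(pN)$. The minimum output entropy of the depolarizing channel is additive~\cite{King}, so the resulting entropy is at least $Nh_2(p/2)$, where $h_2$ is the binary entropy in nats. The Gibbs variational principle gives $-\ln\|\rho_0\|\ge N[h_2(p/2)-O(p/T)]$. The bracket is positive for a small fixed $p$.

The normalization $\mathcal N$ has mean one and variance $\tr\rho_0^2$. Chebyshev's inequality gives the first part of Eq.~\eqref{eq:conc}.

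For the second part, $X(\bm n)$ is the squared modulus of the standard complex Gaussian variable $2^{N/2}\bra{\bm n}\rho_0^{1/2}\ket g/\sqrt{r(\bm n)}$. The correlation of two such variables is $\varrho(\bm n,\bm n')=2^N\bra{\bm n}\rho_0\ket{\bm n'}/\sqrt{r(\bm n)r(\bm n')}$. The Gaussian maximal correlation inequality~\cite{Gebelein} bounds the covariance of $\phi(X(\bm n))$ and $\phi(X(\bm n'))$ by $|\varrho|\Var\phi(X)$. The resolution of the identity gives $\iint|\varrho|^2\,r(\bm n)r(\bm n')\,d\mu\,d\mu=\tr\rho_0^2$. Consequently
\begin{equation}
\Var\Big(\int\phi(X)\,r\,d\mu\Big)\le\sqrt{\tr\rho_0^2}\;\Var\phi(X)=e^{-\Omega(N)} .
\end{equation}
The integral has mean $\E\phi(X)$, so Chebyshev's inequality completes the proof of Eq.~\eqref{eq:conc}.

\end{document}
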